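\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\Xh}{\widehat{X}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Gb}{\mathbf{G}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\Ub}{\mathbf{U}}
\newcommand{\Vb}{\mathbf{V}}
\newcommand{\Nb}{\mathbf{N}}
\newcommand{\mut}{\widetilde\mu}
\newcommand{\eps}{\varepsilon}
\newcommand{\qb}{\bar q}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Exact asymptotics and fundamental limits of lifting\\ for nonlinear models with Gaussian regressors}
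\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Thrampoulidis and Rawat showed that a signal $\x_0\in\R^n$ observed through an even link function can be estimated by a convex program over positive semidefinite matrices, and bounded its error up to constants. We find the exact asymptotics of such lifted programs when the number of Gaussian regressors is proportional to $n$. The link and the convex loss are arbitrary, up to growth conditions, and the regularizer may be the $\ell_1$-norm. The optimal value converges to that of a dimension-free variational problem. With an arbitrarily small ridge term, the same problem gives the error, the eigenvalues and the eigenvector overlaps of the estimator. For unstructured signals we draw two consequences. First, weak recovery has an explicit sharp threshold, and an explicit preprocessing lowers it to the optimal threshold of Mondelli and Montanari. Second, whatever the convex loss, the leading eigenvector falls strictly short of the overlap given by the Bayes fixed-point equation.
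\end{abstract}

\section{Introduction}

Let $\x_0\in\R^n$ be an unknown unit vector, observed through independent responses
\begin{equation}\label{eq:model}
y_i\sim p(y\mid \ab_i^T\x_0),\qquad \ab_i\sim\Nn(0,I_n),\qquad i=1,\dots,m.
\end{equation}
This includes $y_i=f(\ab_i^T\x_0)$ for a deterministic or random link $f$. We write $(\gamma,y)$ for a generic copy of $(\ab_i^T\x_0,y_i)$. Throughout, $y$ is real with finite moments of all orders, and $m/n\to\delta\in(0,\infty)$.

\subsection{Prior art}

When $\E[\gamma y]\ne0$, least squares and the Lasso recover $\x_0$ up to scale \cite{Bri,PV}. The convex Gaussian min-max theorem (CGMT) \cite{TOH} gives their exact error, which can then be used to design the measurements \cite{TAH}. For log-concave likelihoods, a well-chosen convex loss even matches the Bayes-optimal error \cite{Bean,AG}.

For even links these estimators fail. Thrampoulidis and Rawat \cite{TR} proposed instead the following variant of PhaseLift \cite{CSV}, possibly with an $\ell_1$-constraint:
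\begin{equation}\label{eq:LS}
\Xh\in\arg\min\Big\{\sum_{i=1}^m\big(y_i-\ab_i^TX\ab_i+\tr X\big)^2:\ X\succeq0,\ \tr X\le\mut\Big\}.
\end{equation}
The main parameters in their analysis are
\[
\mu=\tfrac12\E[(\gamma^2-1)y],\quad \tau^2=\E\big(y-\mu(\gamma^2-1)\big)^2,\quad \upsilon^2=\E\big[\gamma^2\big(y-\mu(\gamma^2-1)\big)^2\big].
\]
For $\mut=\mu>0$ and $\delta$ above an unspecified constant, they bound $\|\Xh-\mu\x_0\x_0^T\|_F$ by a quantity of order $(\tau+\upsilon)/\sqrt\delta$. They expect the later developments for the Lasso to have lifted counterparts, and they leave the design of preprocessing functions open.

\medskip\noindent\textbf{Why does the CGMT not apply?}
The lifted regressors $\ab_i\ab_i^T$ are not Gaussian. Writing $X=WW^T$ brings back the Gaussian matrix, but the problem is then nonconvex, and $W$ has $n$ columns.

\subsection{Our contribution}

We study the general lifted program
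\begin{equation}\label{eq:prog}
\Xh\in\arg\min_{X\succeq0,\ \tr X\in\Tc}F_n(X),\qquad
F_n(X)=\frac1m\sum_{i=1}^m\ell(\ab_i^TX\ab_i,\tr X;y_i)+\Rc(X),
\end{equation}
where $\Tc=[t_0,t_1]\subset[0,\infty)$, and $\ell$ and $\Rc$ are convex.

\medskip\noindent\textbf{Exact asymptotics.}
Theorem~\ref{thm:main} identifies the limit of \eqref{eq:prog}. For an unstructured signal it has a simple reading. The sample behaves like the population, except that each regressor may be displaced in the most favorable way. The displacement must be orthogonal to $\x_0$, with second moment matrix at most $I/\delta$.

\medskip\noindent\textbf{The recovery threshold.}
Program \eqref{eq:LS} achieves weak recovery if $\delta\,\E[k(y)(\gamma^2-1)]>1$ and fails if the reverse strict inequality holds, where $k(y)$ solves a cubic equation (Theorem~\ref{thm:LS}). Inverting the cubic gives an optimal preprocessing. The criterion also shows that \eqref{eq:LS} can succeed when $\mu=0$, so it is not equivalent to a linear model with gain $\mu$.

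\medskip\noindent\textbf{The price of lifting.}
One might hope that some convex lifted loss is Bayes-optimal, as happens without lifting. Theorem~\ref{thm:barrier} rules this out for every link and every $\delta$ at which the largest Bayes fixed point lies in $(0,1)$.

\subsection{Relevant literature and outlook}

Exact results for \eqref{eq:model} with even links are known for spectral methods \cite{LL,MM} and for Bayes estimation and approximate message passing (AMP) \cite{Bar,MV}. For lifted programs, \cite{ASH} addresses exact recovery from noiseless quadratic measurements through a Gaussian surrogate, and \cite{Erba} treats $m\asymp n^2$. We know of no earlier exact result for lifted programs with a general link and $m\asymp n$.

The closest general tool is the matrix CGMT of Ghane, Malik and Hassibi \cite{GMH}, whose auxiliary problem resembles ours. It requires a fixed number of columns and convexity in $W$, and both fail here. Those authors also show that Gordon's inequality has no finite-dimensional analogue for their pair of problems. A Wasserstein bound for a single projection appears in \cite{MZ1}. Limits of convex penalties without lifting are studied in \cite{CM}.

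Our proof uses no comparison inequality, and it borrows several ideas. Gaussian conditioning comes from \cite{Bol,BM1}; see \cite{SER} for query models. Analyzing a convex estimator through an algorithm that computes it goes back to \cite{BM2}. Our algorithm is matrix multiplicative weights \cite{AK} with a Gaussian sketch \cite{CDST}. The upper bound follows the two-stage pattern of Montanari and Zhou \cite{MZ2}. The constraint $\delta\E\varphi^2\le1$ below is the budget constraint of \cite{MZ2,HSS}, which concern algorithms rather than global optima. The picture of a solution as a low-rank part plus a diffuse part occurs in the cavity analysis of synchronization \cite{JMR}. What is new is that convexity in $X$ makes the two bounds meet, with no contraction or stability hypothesis.

Some questions remain. Our formula is an infimum over all ranks, and we do not determine when rank one suffices. Convergence of the error, unlike the value and the threshold, is proved only with a ridge term. The gap in Theorem~\ref{thm:barrier} is not shown to be uniform over losses. Sparsity $o(n)$ is not covered.

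\medskip\noindent\textbf{Notation.}
$A$ is the matrix with rows $\ab_i^T$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius (Hilbert--Schmidt) norm, and $\|X\|_1=\sum_{ij}|X_{ij}|$. Random quantities converge in probability.

\medskip\noindent\textbf{Organization.}
Sec.~\ref{sec:main} states the results. Sec.~\ref{sec:tech} proves the general theorem from a few lemmas. The remaining proofs are in the appendix.

\section{Exact asymptotics for nonlinear measurements}\label{sec:main}

We say that a program \emph{weakly recovers} $\x_0$ if, for some $c>0$ and with probability tending to one, all its minimizers satisfy $\x_0^T\Xh\x_0\ge c$. Since the trace is bounded, one of a bounded number of leading eigenvectors is then correlated with $\x_0$. The program \emph{fails} if $\x_0^T\Xh\x_0\to0$ uniformly over minimizers.

\subsection{An example: Lifted least squares}

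Fix $\mut>0$. For $\alpha>0$, let $k_\alpha(y)$ be the unique solution $k\in(-1,\infty)$ of
\begin{equation}\label{eq:cubic}
y=\mut\,k(2+k)+\alpha\,\frac{k}{1+k},
\end{equation}
and let $k_0(y)=\sqrt{(1+y/\mut)_+}-1$. Put $\delta_*=1/\E\big(\E[\gamma^2|y]-1\big)^2$. This is the optimal threshold for spectral methods found in \cite{MM}.

\begin{theorem}[Lifted least squares]\label{thm:LS}
Suppose $\delta\E k_0^2>1$. There is a unique $\alpha>0$ with $\delta\E k_\alpha^2=1$. Let $\Delta=\delta\,\E[k_\alpha(y)(\gamma^2-1)]$.
\begin{enumerate}
\item[(a)] Program \eqref{eq:LS} weakly recovers $\x_0$ if $\Delta>1$, and fails if $\Delta<1$.
\item[(b)] We have $\Delta\le\sqrt{\delta/\delta_*}$. For any link and any $\delta>\delta_*$, the hypothesis holds and equality is attained once $y$ is replaced by
\[
T(y)=\mut\,k_*(2+k_*)+\frac{k_*}{1+k_*},\qquad k_*=\sqrt{\delta_*/\delta}\,\big(\E[\gamma^2|y]-1\big).
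\]
\item[(c)] If $y$ is bounded and $\mu=0$, then $\Delta\to\upsilon^2/\tau^2-1$ as $\delta\to\infty$.
\end{enumerate}
\end{theorem}

The hypothesis excludes only the interpolation regime, in which the loss of every sample can be minimized separately without using $\x_0$.

For an instance of (c), let $f(x)$ be $0$, $1$ and $-c$ for $|x|$ in $[0,2)$, $[2,3)$ and $[3,\infty)$, with $c$ chosen so that $\mu=0$. Then $\upsilon^2\ge4\tau^2$, so \eqref{eq:LS} weakly recovers $\x_0$ for all large $\delta$.

\subsection{General result}

We assume that $\x_0$ is a normalized vector of iid copies of a variable $\xi$ with $\E\xi^2=1$, independent of $A$ and of the noise. Linear sparsity corresponds to an atom of $\xi$ at zero. If $\Rc$ is orthogonally invariant, $\x_0$ may be any unit vector.

\subsubsection{Geometric parameters}

Let $w\in\R^r$ be a square-integrable random vector on the same probability space as $\xi$. It defines the operator $X_w=\sum_{j\le r}w_j\otimes w_j$ on $L^2$, with trace $\E|w|^2$. Matrices are a special case: on the uniform space $\{1,\dots,n\}$, let $\xi$ list the entries of $\sqrt n\,\x_0$ and $w$ the rows of $\sqrt n\,W$. Then $X_w$ is $WW^T$.

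\begin{itemize}
\item[(R)] $\Rc(X_w)$ is defined when $\E\xi^2=1$ and $\E|w|^2\le t_1$, and is determined by the joint law of $(\xi,w)$. It is a convex function of $X_w$. It is Lipschitz in $(X_w,\xi)$ for the Frobenius and $L^2$ norms, with a constant independent of the probability space.
\end{itemize}
Examples are $\|X\|_F^2$ and $\|X\|_1/n$. The latter equals $\E|\langle w,w'\rangle|$, where $w'$ is an independent copy of $w$.

\subsubsection{Model parameters}

The link enters only through the law of $(\gamma,y)$. For the loss we assume:
\begin{itemize}
\item[(L)] $\ell(s,t;y)$ is continuous on $[0,\infty)\times\Tc\times\R$, convex in $(s,t)$, and satisfies $0\le\ell\le C(1+s^2+y^2)$.
\end{itemize}

\begin{definition}[Configuration]\label{def:conf}
A configuration of rank $r\ge0$ consists of a number $\beta\ge0$ and two joint laws:
\begin{itemize}
\item a law of $(\xi,h,w)$, where $h\sim\Nn(0,I_r)$ is independent of $\xi$, and $w\in\R^r$;
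\item a law of $(\gamma,y,g,u,\varphi)$, where $g\sim\Nn(0,I_r)$ is independent of $(\gamma,y)$, and $u\in\R^r$ and $\varphi\in\R$ satisfy $\E uu^T\preceq I_r$ and $\delta\E\varphi^2\le1$.
\end{itemize}
With $\rho=\E[\xi w]$, $Q=\E ww^T-\rho\rho^T$ and $D=\E wh^T$, set
\[
z=\rho\gamma+Q^{1/2}g+\delta^{-1/2}Du,\qquad s=|z|^2+\beta^2(1+\varphi)^2,\qquad t=\E|w|^2+\beta^2 .
\]
We require $t\in\Tc$. The cost of the configuration is $\E\ell(s,t;y)+\Rc(X_w)$. We write $\Phi$ for the infimum of the cost over all configurations of all ranks.
\end{definition}

The operator $X_w$ describes the eigenvalues of $\Xh$ that do not vanish. The pair $(\beta,\varphi)$ describes a \emph{diffuse part}, with trace $\beta^2$ and vanishing Frobenius norm. Bessel's inequality gives $DD^T\preceq Q$. Setting $(u,\varphi)$ to zero on any event gives another configuration; we call this \emph{truncation}.

\subsubsection{Main result}

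Let $\pi_n$ be the spectral measure of $\Xh$ at $\x_0$. It gives each eigenvalue the squared overlap of its eigenspace with $\x_0$.

\begin{theorem}[General result]\label{thm:main}
Assume (L) and (R).
\begin{enumerate}
\item[(a)] $\min F_n\to\Phi$.
\item[(b)] Suppose $\Rc(X)-\eps\|X\|_F^2$ is convex for some $\eps>0$. Let $\psi(X)$ be any of
\[
\|X-c\,\x_0\x_0^T\|_F^2\ \ (c\in\R),\qquad \x_0^TX^j\x_0\ \ (j\ge1),\qquad \tr X^j\ \ (j\ge2),
\]
with $\xi$ in place of $\x_0$ for operators. Then $\psi(X_w)$ has the same limit along all sequences of configurations whose cost tends to $\Phi$, and $\psi(\Xh)$ converges to this limit.
\end{enumerate}
\end{theorem}

By the method of moments, in case (b) the ordered eigenvalues of $\Xh$ have deterministic limits $\theta_1\ge\theta_2\ge\cdots$, and $\pi_n$ has a deterministic weak limit $\pi$. If $\theta_1>\theta_2$, the squared overlap of the leading eigenvector with $\x_0$ tends to $\pi(\{\theta_1\})$.

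\begin{remark}[Constraints]
A constraint $\|X\|_1\le\kappa n$ with $\kappa>0$ is covered by the penalty $L(\|X\|_1/n-\kappa)_+$ with $L$ large. Indeed, mixing $X$ with $(\tr X)I/n$ restores feasibility at a cost proportional to the violation.
\end{remark}

\subsection{Consequences for unstructured signals}\label{sec:cons}

Now let $\Rc(X)=\eps\|X\|_F^2$ with $\eps\ge0$. Besides (L), assume that $\ell$ is $C^1$ in $(s,t)$, with gradient of polynomial growth in $(s,y)$.

\begin{theorem}[Sharp threshold]\label{thm:thr}
Let $0<t\in\Tc$, let $a>0$, and let $k=k(y)>-1$ have finite moments of all orders. Evaluate $\lambda=\partial_s\ell$ and $\partial_t\ell$ at $(t(1+k)^2,t;y)$, and suppose that
\begin{equation}\label{eq:null}
\begin{gathered}
(1+k)\lambda+ak=0,\qquad \delta\E k^2=1,\\
(t'-t)\,\E[\partial_t\ell+\lambda(1+k)^2]\ge0\quad\text{for all }t'\in\Tc.
\end{gathered}
\end{equation}
Let $\Delta=\delta\E[k(\gamma^2-1)]$. Then \eqref{eq:prog} weakly recovers $\x_0$ if $\Delta>1$, and fails if $\Delta<1$.
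\end{theorem}

The equations \eqref{eq:null} are the Lagrange conditions of the convex rank-zero problem $\min\{\E\ell(s,t;y):\delta\E(\sqrt s-\sqrt t)^2\le t\}$. They hold whenever its minimizer has $t>0$ and the multiplier $a$ is nonzero.

To state the barrier, let $q\in[0,1)$ and write $\gamma=\sqrt q\,\omega+\sqrt{1-q}\,\eta$, where $\omega,\eta$ are independent standard normals and $y\sim p(\cdot|\gamma)$. Define
\[
\zeta_q=\E[\eta\mid\omega,y],\qquad \Psi(q)=\E\zeta_q^2,\qquad q_*=\sup\{q\in[0,1):q\le\delta\Psi(q)\}.
\]
Under the regularity conditions of \cite{Bar}, the Bayes-optimal squared overlap for a uniformly random $\x_0$ solves $q=\delta\Psi(q)$. If $q<\delta\Psi(q)$ on $(0,q_*)$, that overlap is $q_*$, and it is also the fixed point to which Bayes-AMP converges from a correlated start \cite{Bar,MV}. These facts explain the benchmark; our proof does not use them.

\begin{theorem}[Lifting is not Bayes-optimal]\label{thm:barrier}
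Suppose $0<q_*<1$. For every loss as above, every $\Tc$ and every $\eps>0$,
\[
\pi\big((0,\infty)\big)\le q_*,\qquad\text{and}\qquad \pi(\{\theta\})<q_*\quad\text{for all }\theta>0.
\]
Suppose also that no minimizing configuration for $\eps=0$ has $\partial_s\ell(s,t;y)=0$ almost surely. Then for each $\theta_0>0$,
\[
\limsup_{\eps\downarrow0}\ \sup_{\theta\ge\theta_0}\pi(\{\theta\})<q_*.
\]
\end{theorem}

Thus every eigenvector of $\Xh$ whose eigenvalue does not vanish has squared overlap bounded away from $q_*$. The second statement shows that the ridge does not cause the gap. For \eqref{eq:LS}, its hypothesis holds whenever the limiting training loss is positive.

\section{Technical results and proofs}\label{sec:tech}

\subsection{Adaptive queries}

A \emph{procedure} uses external randomness independent of $A$, and makes $K$ queries whose types come in a fixed order. A \emph{right query} chooses a unit vector $v$ orthogonal to the earlier right queries and learns $Av$. A \emph{left query} chooses a unit vector $u$ orthogonal to the earlier left queries and learns $A^Tu$. Let $\Vb$ and $\Ub$ have these vectors as columns. By Gram--Schmidt, one query gives the product of $A$ or $A^T$ with any known vector.

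Our procedures are proof devices and know $\x_0$. The first query is always $\x_0$. It reveals $\gamma_i=\ab_i^T\x_0$, and the $y_i$ are then generated with external randomness.

\begin{lemma}[Gaussian conditioning]\label{lem:query}
On an enlarged probability space,
\begin{equation}\label{eq:query}
A\Vb=\Gb+\Ub\Hb^T\Vb-\Ub\Nb .
\end{equation}
Here $\Gb$ and $\Hb$ are standard Gaussian matrices, independent of each other and of the external randomness, and $\E\|\Nb\|_F^2\le K^2$. Each right query produces a column of $\Gb$ and each left query a column of $\Hb$. Later queries may depend on these columns. The first column of $\Gb$ is $A\x_0$.
\end{lemma}

\begin{proof}
Let $P_U,P_V$ project onto the queries made so far. By induction, given the past, $P_U^\perp AP_V^\perp$ is distributed as the same compression of a fresh Gaussian matrix, and the rest of $A$ is known. For a right query $v_j$ put $g_j=P_U^\perp Av_j+P_U\tilde g_j$. For a left query $u_l$ put $h_l=P_V^\perp A^Tu_l+P_V\tilde h_l$. Here $\tilde g_j,\tilde h_l$ are fresh standard Gaussian vectors, so each new column is standard Gaussian given the past.

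If $u_l$ precedes $v_j$, then $u_l^TAv_j=h_l^Tv_j$. Hence \eqref{eq:query} holds with $N_{lj}=u_l^Tg_j$ when $u_l$ precedes $v_j$, and $N_{lj}=h_l^Tv_j$ otherwise. Each $N_{lj}$ is standard normal.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Define $\ell_L(s,t;y)=\inf_{s'\ge0,\,t'\in\Tc}\{\ell(s',t';y)+L|s-s'|+L|t-t'|\}$. This function is continuous, nonnegative, and convex and $L$-Lipschitz in $(s,t)$. It increases to $\ell$ uniformly on compact sets. Let $F_n^L\le F_n$ be the corresponding objective. The next three lemmas are proved in Appendix~\ref{app:B}. The output of a procedure is always a matrix $W\in\R^{n\times r}$ whose columns lie in the range of $\Vb$.

\medskip\noindent\emph{Lower bound:} Convexity lets a few queries solve the program, and whatever a few queries produce is close to a configuration.

\begin{lemma}[Few queries suffice]\label{lem:mmw}
Fix $L$, $r$, $t\in\Tc$ and $\iota>0$. Some procedure with $O(\log^8n)$ queries outputs $W$ with $\|W\|_F^2=t$ and
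\[
\mathbb{P}\Big(F_n^L(WW^T)>\min_{X\succeq0,\ \tr X=t}F_n^L(X)+\iota\Big)\le\frac{C}{\iota\sqrt r}+o(1),
\]
where $C$ does not depend on $r$.
\end{lemma}

\begin{lemma}[Lower bound]\label{lem:lb}
For each $\iota>0$ there is an $L$ with the following property. For every fixed $r$, every procedure with $O(\log^8n)$ queries and $\|W\|_F^2\in\Tc$ satisfies $F_n^L(WW^T)\ge\Phi-\iota$ with probability tending to one.
\end{lemma}

\noindent\emph{Upper bound:} We do not realize a given configuration itself. We realize a conditional expectation of it, which by convexity costs no more.

\begin{lemma}[Upper bound]\label{lem:ub}
For each configuration and each $\iota>0$, with probability tending to one, $\min F_n$ is at most its cost plus $\iota$.
\end{lemma}

\noindent\emph{Putting things together:} By Lemmas~\ref{lem:mmw} and~\ref{lem:lb}, and since $r$ is arbitrary, for each $t$ we have $\min_{\tr X=t}F_n^L\ge\Phi-2\iota$ with probability tending to one. On the event $\|A\|\le C\sqrt m$, whose probability tends to one, the left side is Lipschitz in $t$. A finite grid in $t$, together with Lemma~\ref{lem:ub}, proves (a).

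For (b), each listed $\psi$ is Lipschitz and has bounded Hessian in the Frobenius norm on $\{X\succeq0,\ \tr X\le t_1\}$. So $\Rc+x\psi$ satisfies (R) for small $|x|$. Let $\Phi(x)$ be its limiting value. Strong convexity gives $F_n(X)\ge F_n(\Xh)+\eps\|X-\Xh\|_F^2$, and therefore
\[
x\psi(\Xh)-Cx^2\le\min(F_n+x\psi)-\min F_n\le x\psi(\Xh).
\]
By (a), the middle term tends to $\Phi(x)-\Phi(0)$. Hence $\Phi'(0)$ exists and $\psi(\Xh)\to\Phi'(0)$. Along a minimizing sequence of configurations, $\Phi(x)\le\Phi(0)+x\psi(X_w)+o(1)$ for both signs of $x$. So $\psi(X_w)\to\Phi'(0)$ as well. \qed

\subsection{Forming diffuse parts}

The following fact is used several times in the appendix.

\begin{lemma}\label{lem:diff}
Let $x,e$ be random vectors and $\mathcal G$ a $\sigma$-field. Suppose $\E[|x|^2\mid\mathcal G]=\beta^2$ is constant and $\delta\E|e|^2\le\beta^2$. Then $\E[|x+e|^2\mid\mathcal G]=\beta^2(1+\varphi)^2$ for a $\mathcal G$-measurable $\varphi\ge-1$ with $\delta\E\varphi^2\le1$. If $e$ is bounded, so is $\varphi$.
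\end{lemma}

\begin{proof}
For $\beta=0$ take $\varphi=0$. Otherwise the identity defines $\varphi$, and the conditional triangle inequality gives $\beta^2\varphi^2\le\E[|e|^2\mid\mathcal G]$.
\end{proof}

\appendix

\section{Proofs for Section \ref{sec:main}}

When $\Rc=\eps\|X\|_F^2$, configurations have an equivalent \emph{reduced form}. It consists of $(\beta,\varphi)$, a vector $p\in\R^r$ with $|p|\le1$, an $r\times r$ matrix $\Theta\succeq0$, and a random vector $e$, with
\begin{equation}\label{eq:red}
\begin{gathered}
\omega=p\gamma+(I-pp^T)^{1/2}g,\qquad \delta\E ee^T\preceq I-pp^T,\\
s=(\omega+e)^T\Theta(\omega+e)+\beta^2(1+\varphi)^2,\qquad t=\tr\Theta+\beta^2 .
\end{gathered}
\end{equation}
To obtain it, write $w=B\tilde w$ with $\E\tilde w\tilde w^T=I$, and take $\Theta=B^TB$, $p=\E[\xi\tilde w]$ and $e=\delta^{-1/2}\E[\tilde wh^T]u$. Conversely, take $w=\Theta^{1/2}(p\xi+(I-pp^T)^{1/2}h)$. In both directions, $\|X_w\|_F=\|\Theta\|_F$ and $\langle\xi,X_w^j\xi\rangle=p^T\Theta^jp$ for $j\ge1$.

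We also use a completion of squares. If $(1+k)\lambda+ak=0$, then for any vectors $x,e$,
\begin{equation}\label{eq:square}
\lambda|x+e|^2+a|e|^2=(a+\lambda)|e-kx|^2-ak|x|^2 .
\end{equation}

\subsection{Proof of Theorem \ref{thm:thr}}

Let $\Phi^\circ=\E\ell(t(1+k)^2,t;y)$. This is the cost of a rank-zero configuration, so $\Phi\le\Phi^\circ$. Note that $a+\lambda=a/(1+k)>0$. Put $\nu=-\E[\lambda(1+k)^2]=a(\E k+1/\delta)$.

Take any configuration, and call its variables $s',t'$. Apply \eqref{eq:square} with $x=(\rho\gamma+Q^{1/2}g,\beta)$ and $e=(\delta^{-1/2}Du,\beta\varphi)$. We have $\delta\E|e|^2\le t'-|\rho|^2$ and $\E[k|x|^2]=t'\E k+|\rho|^2\Delta/\delta$. Therefore
\begin{equation}\label{eq:lin}
\E[\lambda s']+\nu t'\ge\frac a\delta(1-\Delta)|\rho|^2+\E[(a+\lambda)|e-kx|^2],
\end{equation}
with equality if $\delta\E|e|^2=t'-|\rho|^2$. By convexity of $\ell$ and \eqref{eq:null},
\[
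\E\ell(s',t';y)\ge\Phi^\circ+\E[\lambda s']+\nu t'+(\E\partial_t\ell-\nu)(t'-t)\ge\Phi^\circ+\frac a\delta(1-\Delta)|\rho|^2 .
\]
Now $|\rho|^2=\langle\xi,X_w\xi\rangle$. Apply Theorem~\ref{thm:main}(a) to $\Rc$ and to $\Rc(X)-\frac a\delta(1-\Delta)\x_0^TX\x_0$. Uniformly over minimizers, this gives
\[
\Phi\ge\Phi^\circ+\frac a\delta(1-\Delta)\,\x_0^T\Xh\x_0-o_P(1).
\]
The case $\Delta<1$ follows. For $\Delta>1$ it remains to show that $\Phi<\Phi^\circ$.

Let $\omega=\sqrt q\,\gamma+\sqrt{1-q}\,g$ with $q>0$ small. Let $e=\vartheta k\omega$, where $\vartheta=1-O(q)$ is chosen so that $\delta\E e^2=1-q$. The equality case of \eqref{eq:lin} gives
\[
\E[\lambda(\omega+e)^2]+\nu=\frac a\delta(1-\Delta)q+O(q^2)<0 .
\]
The left side is the derivative at $\theta=0$ of the cost of the configuration with $\Theta=\theta$, $\beta^2=t-\theta$ and $\varphi=k$. Hence $\Phi<\Phi^\circ$. \qed

\subsection{Proof of Theorem \ref{thm:LS}}

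The right side of \eqref{eq:cubic} increases from $-\infty$ to $\infty$ and vanishes at $k=0$. So for $y\neq0$, $|k_\alpha(y)|$ decreases continuously and strictly from $|k_0(y)|$ to $0$ as $\alpha$ increases. This gives a unique $\alpha$.

Take $\ell=(y-s+t)^2$, $\Tc=[0,\mut]$, $t=\mut$ and $a=2\alpha$. The first equation of \eqref{eq:null} is \eqref{eq:cubic}. The last condition holds because $\partial_t\ell=-\lambda$ and
\[
\E[\lambda k(2+k)]=-a\,\E\big[k^2(2+k)/(1+k)\big]\le0 .
\]
Theorem~\ref{thm:thr} now gives (a).

The bound in (b) is the Cauchy--Schwarz inequality. For $\delta>\delta_*$, the variable $k_*$ is bounded away from $-1$, so $T(y)$ has all moments. Moreover $k_1(T(y))=k_*$ and $\delta\E k_*^2=1$. Hence the hypothesis holds, $\alpha=1$, and $\Delta=\sqrt{\delta/\delta_*}$.

For (c), $\delta\to\infty$ forces $\alpha\to\infty$. Uniformly for bounded $y$,
\[
k_\alpha=y/\alpha+(y^2-2\mut y)/\alpha^2+O(\alpha^{-3}).
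\]
Thus $\delta/\alpha^2\to1/\E y^2$. When $\mu=0$, it follows that $\Delta\to\E[y^2(\gamma^2-1)]/\E y^2=\upsilon^2/\tau^2-1$. \qed

\subsection{Proof of Theorem \ref{thm:barrier}}

Write $\qb=1-q$. The law of $\gamma$ given $(\omega,y)$ is its law given $y$, tilted by $\exp\big((\sqrt q\,\omega\gamma-q\gamma^2/2)/\qb\big)$. Hence $\zeta_q(\omega,y)$ is pointwise continuous in $q\in(0,1)$. The law of $(\gamma,y,\omega)$ is continuous in total variation, and $\E\zeta_q^4\le3$. So $\Psi$ is continuous on $(0,1)$, and $\delta\Psi(q_*)=q_*$.

\medskip\noindent\textbf{1. A minimizing sequence with $|p|^2\le q_*$.}
Take a nearly optimal configuration in reduced form. After truncating and shrinking $p$ slightly, we may assume $|p|<1$. Among configurations of this rank, minimize the cost minus $\kappa\log(1-|p|^2)$. A minimizer exists by tightness and Fatou's lemma. For small $\kappa>0$ it is nearly optimal for the original cost.

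Resample $(e,\varphi)$ from its conditional law given $(\omega,y)$. This changes neither the cost nor the constraints. Let $q=|p|^2<1$, and suppose $q>0$. Rotate so that $p=(\sqrt q,0,\dots,0)$, and put
\[
\eta=(\gamma-p^T\omega)/\sqrt{\qb},\qquad d=\delta\E[e\eta]-\sqrt{\qb}\,p .
\]
The variable $\eta$ is standard normal and independent of $\omega$. We claim that $d_1\ge0$.

For small $x>0$ let $\omega'=\omega+xd\eta$ and $e'=e-xd\eta$. Then $\omega'$ has covariance $\Sigma=I+x^2dd^T$, its covariance with $\gamma$ is $p'=p+x\sqrt{\qb}\,d$, and $\omega'-p'\gamma$ is independent of $(\gamma,y)$. Moreover
\[
\Sigma-p'p'^T-\delta\E e'e'^T=(I-pp^T-\delta\E ee^T)+\big(2x-x^2(\delta-q)\big)dd^T\succeq0 .
\]
Multiply $\omega',e',p'$ by $\Sigma^{-1/2}$ and replace $\Theta$ by $\Sigma^{1/2}\Theta\Sigma^{1/2}$. The result has the form \eqref{eq:red}, with the same $s$ and with trace larger by $O(x^2)$. Scale $\Theta$ and $\beta^2$ down to restore the trace. Since $\ell((1-c)s,t;y)\le\ell(s,t;y)+c\,\ell(0,t;y)$, the cost rises by at most $O(x^2)$. Meanwhile $q$ becomes $q+2x\sqrt{q\qb}\,d_1+O(x^2)$. If $d_1<0$, the penalized cost would decrease. This proves the claim.

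Because of the resampling, $\E[e_1\eta]=\E[e_1\zeta_q]$ with $\zeta_q=\zeta_q(\omega_1,y)$. So $\delta\E[e_1\zeta_q]\ge\sqrt{q\qb}$, while $\delta\E e_1^2\le\qb$. Therefore
\begin{equation}\label{eq:CS}
\E\big(e_1-\sqrt{\qb/q}\,\zeta_q\big)^2\le\frac{\qb}{q}\Big(\Psi(q)-\frac q\delta\Big).
\end{equation}
In particular $q\le q_*$. We have built a minimizing sequence whose spectral measures give mass at most $q_*$ to $(0,\infty)$. They converge to $\pi$ by Theorem~\ref{thm:main}(b), so $\pi((0,\infty))\le q_*$.

\medskip\noindent\textbf{2. Equality gives a rank-one minimizer.}
Suppose $\pi(\{\theta\})=q_*$ for some $\theta>0$. Along the sequence of Step 1, this forces $q\to q_*$ and $|\Theta p-\theta p|\to0$. If instead the last assertion of the theorem fails, a diagonal argument gives a minimizing sequence for $\eps=0$ with the same properties, including \eqref{eq:CS}. We treat both cases together.

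Up to $o(1)$ in nuclear norm, $\Theta$ is block diagonal with blocks $\theta$ and $\Theta'$. Also $\E(\omega+e)(\omega+e)^T\preceq2(1+1/\delta)I$, and the right side of \eqref{eq:CS} tends to zero. So, in $L^1$,
\[
s=\theta\big(\omega_1+\sqrt{\qb/q}\,\zeta_q\big)^2+s'+o(1),
\]
where $s'$ is the contribution of $\Theta'$ and of the diffuse part. The other coordinates of $\omega$ are independent of $(\omega_1,y)$. By Lemma~\ref{lem:diff}, $\E[s'|\omega_1,y]$ is a diffuse part of trace $\tr\Theta'+\beta^2$.

Apply Jensen's inequality to $\ell_L$, pass to a weakly convergent subsequence of the remaining scalar variables, and let $L\to\infty$. The continuity facts above identify the limit of $\zeta_q$. We obtain a configuration of rank one and cost $\Phi$, with
\[
q=q_*,\qquad \Theta=\theta,\qquad e=\sqrt{\qb/q}\,\zeta_q,\qquad \delta\E e^2=\qb,\qquad \E[e|\omega]=0 .
\]
By Lemma~\ref{lem:diff} and Jensen's inequality again, we may take $\varphi\ge-1$ to be a function of $(\omega,y)$.

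Write $z=\omega+e=\E[\gamma|\omega,y]/\sqrt q$. Given $y$, this is either strictly increasing in $\omega$ or equal to $\gamma/\sqrt q$. Thus $z\neq0$ almost surely.

\medskip\noindent\textbf{3. Optimality conditions.}
Let $s=\theta z^2+\beta^2(1+\varphi)^2$ and $\lambda=\partial_s\ell(s,t;y)$. Perturb $e$ by bounded functions supported where $(\omega,y,z,s)$ is bounded. The only constraint on $e$ is $\delta\E e^2\le\qb$, so
\[
\theta\lambda z=-ae\qquad\text{for a constant }a\ge0 .
\]
Next let $\tilde\varphi$ be bounded with $\delta\E\tilde\varphi^2\le1$. Move trace $x$ from the rank-one part to the diffuse part, replacing $s$ by $s-xz^2+x(1+\tilde\varphi)^2$. Lemma~\ref{lem:diff} shows that this is a configuration. If its cost is finite for some $x>0$, monotone convergence of the difference quotients gives
\begin{equation}\label{eq:transfer}
\E\big[\lambda\big((1+\tilde\varphi)^2-z^2\big)\big]\ge2\eps\theta .
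\end{equation}

Suppose $a=0$, so that $\lambda=0$ almost surely. For $\eps=0$ this is excluded by hypothesis. For $\eps>0$ it contradicts \eqref{eq:transfer} with $\tilde\varphi=-\mathbf 1\{s>M\}$ and $M$ large; that choice has finite cost by convexity of $\ell$. Hence $a>0$, and we scale the cost so that $a=\theta$.

If $z\omega<0$ on an event of positive probability, flipping the sign of $z$ there keeps the cost and makes the constraint on $e$ slack. That would force $\lambda z=0$, a contradiction. So
\[
k:=e/\omega>-1,\qquad \lambda=-\frac k{1+k},\qquad z=\frac{\omega}{1+\lambda}.
\]
Since $\E[k|\omega]=0$ and $k>-1$, the variable $k$ is integrable with mean zero. As $k\not\equiv0$, we have $\lambda<0$ with positive probability.

If $\beta>0$, then $b=\beta^2(1+\varphi)^2$ minimizes $\E\ell(\theta z^2+b,t;y)$ subject to $\delta\E(\sqrt b-\beta)^2\le\beta^2$. This problem is convex and strictly feasible. So $b$ minimizes $\ell(\theta z^2+b,t;y)+a'(\sqrt b-\beta)^2$ pointwise, for some $a'\ge0$. We have $a'>0$, since otherwise $\lambda\ge0$ almost surely. Comparison with $b=\beta^2$ shows that $s$ has all moments. Differentiation gives $a'+\lambda>0$ and
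\[
s=\frac{\theta\omega^2}{(1+\lambda)^2}+\frac{\beta^2a'^2}{(a'+\lambda)^2}.
\]
If $\beta=0$, the second term is absent and $s$ again has all moments.

This expression increases with $|\omega|$ and decreases with $\lambda$. On the other hand, $\lambda=\partial_s\ell(s,t;y)$ is nondecreasing in $s$. It follows that, outside a null set,
\begin{equation}\label{eq:mono}
\text{for fixed }y,\ \lambda\text{ is a nondecreasing function of }|\omega| .
\end{equation}
Finally, $\E[\lambda z^2]=-\E[e\omega]-\E e^2=-\qb/\delta$. By \eqref{eq:transfer} and truncation,
\begin{equation}\label{eq:edge}
\E[\lambda(1+\tilde\varphi)^2]\ge-\qb/\delta
\end{equation}
whenever $\delta\E\tilde\varphi^2\le1$ and the integrand is integrable.

\medskip\noindent\textbf{4. Conditions \eqref{eq:mono} and \eqref{eq:edge} are incompatible.}
Let $c_0=-\operatorname{ess\,inf}\lambda\in(0,1]$ and $\varphi_c=-\lambda/(c+\lambda)$. On $(c_0,\infty)$, the function $\E\varphi_c^2$ is continuous and decreases to zero. Let $c\ge c_0$ be the smallest number with $\delta\E\varphi_c^2\le1$. Then $c+\lambda>0$ almost surely. Put
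\[
\chi=c\varphi_c=\frac{ck}{N},\qquad N=(c+\lambda)(1+k)=1-(1-c)(1+k)>0 .
\]
By \eqref{eq:square}, $\lambda(1+\tilde\varphi)^2+c\tilde\varphi^2=(c+\lambda)(\tilde\varphi-\varphi_c)^2-\chi$.

If $\delta\E\varphi_c^2=1$, take $\tilde\varphi=\varphi_c$. Otherwise $c=c_0$, and we obtain $\tilde\varphi$ by adding a constant to $\varphi_c$ on $\{c+\lambda<\iota\}$ so that $\delta\E\tilde\varphi^2=1$. The squared term then has mean at most $4\iota/\delta$, and $\iota>0$ is arbitrary. In both cases \eqref{eq:edge} yields
\begin{equation}\label{eq:up}
\E\chi\le(\qb-c)/\delta .
\end{equation}

We now prove the opposite strict inequality. Let $\varpi$ be the density of $\omega$ given $y$. Since $\omega\mid\gamma\sim\Nn(\sqrt q\gamma,\qb)$, we have $(\log\varpi)'=-\omega+qe/\qb$. So $(\omega\varpi)'=\varpi S$, where $S=1-\omega^2(1-kq/\qb)$. Hence, for every $x\ge0$,
\[
\E[S\,\mathbf 1\{|\omega|\le x\}\mid y]=x\big(\varpi(x)+\varpi(-x)\big)\ge0 .
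\]
Also $\E S=0$ and $S,\chi\in L^2$. By \eqref{eq:mono}, $\chi+c$ is nonnegative and nonincreasing in $|\omega|$, so it is a mixture of such indicators. Therefore $\E[\chi S]\ge0$. Direct calculation gives $\chi(1-kq/\qb)=k+(1-c/\qb)k^2/N$, and $\E[k\omega^2]=0$. We conclude that
\[
\E\chi\ge(1-c/\qb)\,\E[e^2/N].
\]
Recall that $\E e^2=\qb/\delta$. There are three cases.
\begin{itemize}
\item If $c<\qb$, the factor $1-c/\qb$ is positive and $N<1$. So $\E\chi>(\qb-c)/\delta$.
\item If $c>1$, the factor is negative and $N>1$. So $\E\chi>(\qb-c)/\delta$.
\item If $\qb\le c\le1$, use $\chi=k+(1-c)k^2/N$ and $\E k=0$. They give $\E\chi\ge0\ge(\qb-c)/\delta$. The first inequality is strict if $c<1$, and the second if $c=1$.
\end{itemize}
Each case contradicts \eqref{eq:up}. \qed

\section{Proofs for Section \ref{sec:tech}}\label{app:B}

\subsection{Proof of Lemma \ref{lem:mmw}}

Assume $t>0$, since otherwise $W=0$ works. Work on the event $\|A\|\le C\sqrt m$. At any $X\succeq0$ of trace $t$, the restriction of $F_n^L$ to this slice has a subgradient
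\[
S=A^T\Lambda A/m+Z,\qquad \Lambda\text{ diagonal},\quad \|\Lambda\|\le L,\quad \|Z\|_F\le C .
\]
Thus $\|S\|\le B$ for a constant $B$. If $X=WW^T$, then $\Lambda$ and $Z$ can be computed from $W$, $AW$, $\x_0$ and the responses.

We use the following deterministic regret bound \cite{AK}. Let $S_1,\dots,S_J$ be symmetric with $\|S_j\|\le B$, and let $\kappa B\le1$. Put $M_j=-\kappa\sum_{i<j}S_i$ and $X_j=te^{M_j}/\tr e^{M_j}$. Then, for all $X\succeq0$ of trace $t$,
\begin{equation}\label{eq:regret}
\frac1J\sum_j\langle S_j,X_j-X\rangle\le t\Big(\kappa B^2+\frac{\log n}{\kappa J}\Big).
\end{equation}
Take $\kappa=1/\log n$, $J=\lceil\log^3n\rceil$ and $d=\lceil\log^5n\rceil$. At step $j$, draw a fresh standard Gaussian matrix $\Xi_j\in\R^{n\times r}$ and set
\[
P_j=\Big(I+\frac{M_j}{2d}\Big)^d,\qquad W_j=\sqrt t\,\frac{P_j\Xi_j}{\|P_j\Xi_j\|_F}.
\]
Query $AW_j$, and let $S_j$ be the subgradient at $W_jW_j^T$. Output the best $W_j$. A product with $M_j$ takes two queries, so the total is $O(rJd)$.

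Since $\|M_j\|^2/d\to0$, the matrix $X_j'=tP_j^2/\tr P_j^2$ is within $o(1)$ of $X_j$ in nuclear norm. Let $Y_j=tP_j\Xi_j\Xi_j^TP_j/(r\tr P_j^2)$. Given $A$ and the past, this is a sample covariance matrix of $r$ Gaussian vectors with covariance $X_j'$. So
\begin{gather*}
\E|\ab_i^T(Y_j-X_j')\ab_i|\le\sqrt{2/r}\;\ab_i^TX_j'\ab_i,\\
\E\|Y_j-X_j'\|_F\le t\sqrt{2/r},\qquad \E|\tr Y_j-t|\le t\sqrt{2/r}.
\end{gather*}
The nuclear norm of $W_jW_j^T-Y_j$ is $|\tr Y_j-t|$. By the form of $S_j$, these bounds give
\[
\E|\langle S_j,W_jW_j^T-X_j\rangle|\le C/\sqrt r+o(1).
\]
Combine this with \eqref{eq:regret} and with $F_n^L(W_jW_j^T)-F_n^L(X)\le\langle S_j,W_jW_j^T-X\rangle$. The expected suboptimality of the output is at most $C/\sqrt r+o(1)$. Markov's inequality finishes the proof. \qed

\subsection{Proof of Lemma \ref{lem:lb}}

Add queries so that there are more than $r$ of each type. Write $\Vb=[\x_0,\Vb']$ and $\Gb=[A\x_0,\Gb']$. Put $\hat\rho=W^T\x_0$ and $\hat Q=W^TW-\hat\rho\hat\rho^T$. Choose matrices $O,O'$ with $r$ orthonormal columns such that
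\[
\Vb'^TW=O\hat Q^{1/2},\qquad \Hb^TW/\sqrt n=O'\hat D^T .
\]
Let $\hat g_i,u_i,\hat h_j,w_j$ be the rows of $\Gb'O$, $\sqrt m\,\Ub O'$, $\Hb O'$ and $\sqrt n\,W$. Then $\frac1m\sum u_iu_i^T=I_r$ and $\hat D=\frac1n\sum w_j\hat h_j^T$. By \eqref{eq:query}, the rows of $AW$ are
\begin{equation}\label{eq:rows}
\hat z_i=\hat\rho\gamma_i+\hat Q^{1/2}\hat g_i+\sqrt{n/m}\,\hat Du_i,
\end{equation}
up to an error of mean square $O_P(K^2/m)$.

Let $\mathsf d(O)$ be the quadratic Wasserstein distance between the empirical law of $(\gamma_i,y_i,\hat g_i)$ and the law of $(\gamma,y,g)$. We claim that $\sup_O\mathsf d(O)\to0$. For deterministic $O$, the law of large numbers gives $\mathsf d(O)\to0$. Given the $(\gamma_i,y_i)$, the law of $\mathsf d(O)$ does not depend on $O$, and $\mathsf d(O)$ is an $m^{-1/2}$-Lipschitz function of $\Gb'$. So it deviates from its conditional mean by $x$ with probability at most $2e^{-mx^2/2}$. It is also $\|\Gb'\|/\sqrt m$-Lipschitz in $O$, and the possible $O$ have an $x$-net of size $e^{O(K)}=e^{o(m)}$. A union bound proves the claim. The same argument applies to the empirical law of $(\sqrt n\,x_{0,j},\hat h_j)$ and the law of $(\xi,h)$.

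Glue the two optimal couplings to the empirical laws, which carry $u$ and $w$. This produces a configuration with $\beta=0$ and $t=\|W\|_F^2$. Its parameters $\rho,Q,D$ are within $o_P(1)$ of $\hat\rho,\hat Q,\hat D$. By \eqref{eq:rows}, its pair $(z,y)$ is within $o_P(1)$ in $L^2$ of the empirical pair $(\hat z,\hat y)$. By (R), $\Rc(X_w)=\Rc(WW^T)+o_P(1)$.

Truncate on the event $E=\{|y|+|\hat y|+|z|+|\hat z|>M\}$. Its probability under the coupling is at most $C/M^2+o_P(1)$, with $C$ independent of $r$. On $E$, the new $z$ equals the Gaussian vector $\rho\gamma+Q^{1/2}g$, whose norm has moments bounded in terms of $t_1$. So for large $M$, the event $E$ contributes at most $\iota/3+o_P(1)$ to the cost.

Choose $L$ so that $\ell-\ell_L\le\iota/3$ for $s\le M^2$ and $|y|\le M$. Uniform continuity of $\ell$ on this set and $\ell_L\ge0$ give
\[
\Phi\le F_n^L(WW^T)+2\iota/3+o_P(1).
\]
Neither $M$ nor $L$ depends on $r$. \qed

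\subsection{Proof of Lemma \ref{lem:ub}}

\noindent\textbf{1. Procedures that act coordinatewise.}
Consider two probability spaces. The \emph{signal side} initially carries $\xi$ and auxiliary independent standard normals. The \emph{sample side} initially carries $(\gamma,y)$. We build linear isometries $\Ic$ and $\Jc$ in finitely many moves, starting from $\Ic\xi=\gamma$.
\begin{itemize}
\item Choose a function $v$ of the existing signal-side variables, of unit $L^2$ norm and orthogonal to the domain of $\Ic$. Create a new independent standard normal $\Ic v$ on the sample side.
\item Choose a function $u$ of the existing sample-side variables, with all moments, of unit $L^2$ norm and orthogonal to the domain of $\Jc$. Create a new independent standard normal $\Jc u$ on the signal side.
\end{itemize}
By Gram--Schmidt, any function of the existing variables, with the stated integrability, can be added to the relevant domain. After the last move, put $\Ac=\Ic+\delta^{-1/2}\Jc^*$.

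Suppose the coordinates of $\tilde w$ lie in the domain of $\Ic$, and $\E|\tilde w|^2=t\in\Tc$. We claim that
\begin{equation}\label{eq:realize}
\min F_n\le\E\ell(|\Ac\tilde w|^2,t;y)+\Rc(X_{\tilde w})+o_P(1).
\end{equation}
Perform the moves coordinatewise in dimensions $n$ and $m$. Orthonormalize the resulting vectors to form the queries, and use the columns of $\Gb$ and $\Hb$ as the new variables. By Lemma~\ref{lem:query}, the coordinates on each side are exactly iid copies of the variables above. So all empirical inner products converge.

Let the rows of $W$ be the copies of $\tilde w/\sqrt n$, rescaled by $1+o_P(1)$ so that $\|W\|_F^2=t$. By \eqref{eq:query}, the rows of $AW$ are the copies of $\Ac\tilde w$, up to an error whose mean fourth power is $o_P(1)$. The law of large numbers, (L) and (R) give \eqref{eq:realize}.

\medskip\noindent\textbf{2. The low-rank part.}
Fix a configuration of finite cost with $t>0$; the case $t=0$ is immediate. By truncation and dominated convergence, we may assume that $u$ and $\varphi$ are bounded. Put $w^\circ=w-\rho\xi$ and $G=Q^{1/2}g$.

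Let $G_j$ be a centered Gaussian vector, independent of $(\gamma,y)$, with covariance $Q_j\preceq Q$. We can complete it to $G=G_j+G'$, with $G'$ independent, and then draw $(u,\varphi)$ from its conditional law given $(\gamma,y,G)$. Likewise, a centered Gaussian $H_j$, independent of $\xi$, with covariance $P_j\preceq I$ can be completed to $h=H_j+H'$, and $w$ drawn given $(\xi,h)$. These completions are not moves. They serve only to define conditional expectations.

Starting from $G_0=0$, define
\[
u^j=\E[u\mid\gamma,y,G_j],\quad H_j=\Jc u^j,\quad w^j=\E[w^\circ\mid\xi,H_j],\quad G_{j+1}=\Ic w^j .
\]
We check by induction that this makes sense. Suppose $G_0,\dots,G_j$ have independent increments, are independent of $(\gamma,y)$, and satisfy $Q_j\preceq Q$. Then $u^0,\dots,u^j$ is a martingale closed by $u$. Since $\Jc$ is an isometry, $H_0,\dots,H_j$ have independent increments and $P_j=\E u^ju^{jT}\preceq I$. So $w^0,\dots,w^j$ is a martingale closed by $w^\circ$ and orthogonal to $\xi$. Since $\Ic$ is an isometry, the hypothesis holds for $j+1$, with $Q_j\preceq Q_{j+1}\preceq Q$. In particular,
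\[
\E|G_{j+1}-G_j|^2=\tr(Q_{j+1}-Q_j)\to0 .
\]

For every $v$ in the final domain of $\Jc$, Gaussian regression on $h$ gives
\[
\E[w^j\,\Jc v]=\E[w^\circ\,\Jc v]=D\,\E[h\,\Jc v]=D\,\E[u^jv].
\]
So $\Jc^*w^j=Du^j$, and clearly $\Jc^*\xi=0$. With $\bar w=\rho\xi+w^j$ and $\mathcal G=\sigma(\gamma,y,G_j)$, we get
\begin{equation}\label{eq:lowrank}
\Ac\bar w=\rho\gamma+G_{j+1}+\delta^{-1/2}Du^j=\E[z|\mathcal G]+(G_{j+1}-G_j).
\end{equation}
Moreover $\Rc(X_{\bar w})\le\Rc(X_w)$. To see this, average $X_w$ over many copies of $w$ that are conditionally independent given $(\xi,H_j)$. The average tends to $X_{\bar w}$ in Frobenius norm, and (R) applies.

\medskip\noindent\textbf{3. The remainder is diffuse.}
We have $z-\E[z|\mathcal G]=G'+e'$, where $e'=\delta^{-1/2}D(u-u^j)$ is bounded. The projection of $w^\circ-w^j$ onto the linear span of $H'$ is $DH'$. Therefore
\[
\delta\E|e'|^2\le\tr D(I-P_j)D^T\le\E|w^\circ-w^j|^2=\tr(Q-Q_{j+1})\le\E|G'|^2 .
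\]
Apply Lemma~\ref{lem:diff} to $(G',\beta)$ and $(e',\beta\varphi)$. It gives a bounded $\mathcal G$-measurable $\bar\varphi$ with $\delta\E\bar\varphi^2\le1$ and
\begin{equation}\label{eq:cond}
\E[s|\mathcal G]=\big|\E[z|\mathcal G]\big|^2+\bar\beta^2(1+\bar\varphi)^2,\qquad \bar\beta^2=\beta^2+\tr(Q-Q_j).
\end{equation}

\medskip\noindent\textbf{4. Realizing a diffuse part.}
Let $b_0,\dots,b_N$ be unused auxiliary normals. Put $v_0=b_0$ and
\[
\Gamma_l=\Ic v_l,\qquad v_{l+1}=\sqrt\delta\,\Jc(\bar\varphi\,\Gamma_l)+\sqrt{1-\delta\E\bar\varphi^2}\;b_{l+1}.
\]
Inductively, $v_l$ is a standard normal independent of all signal-side variables used earlier. So $\Gamma_l$ is new, and $\bar\varphi\Gamma_l$ is orthogonal to the earlier domain of $\Jc$, which continues the induction. By construction, $\Ac v_{l+1}=\Gamma_{l+1}+\bar\varphi\Gamma_l$. Hence the unit vector $v=N^{-1/2}\sum_{l=1}^Nv_l$ satisfies
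\[
\Ac v=(1+\bar\varphi)\Gamma+N^{-1/2}\bar\varphi(\Gamma_0-\Gamma_N),
\]
where $\Gamma$ is standard normal and independent of $\mathcal G$.

Repeat this construction $N$ times to get orthonormal $v^{(1)},\dots,v^{(N)}$, and set
\[
\tilde w=\big(\bar w,\ \bar\beta v^{(1)}/\sqrt N,\dots,\bar\beta v^{(N)}/\sqrt N\big).
\]
Then $\|X_{\tilde w}-X_{\bar w}\|_F=\bar\beta^2/\sqrt N$ and $\E|\tilde w|^2=t+\tr(Q_{j+1}-Q_j)$.

Let $N\to\infty$ and then $j\to\infty$, rescaling $\tilde w$ to have $\E|\tilde w|^2=t$. By \eqref{eq:lowrank} and \eqref{eq:cond}, $|\Ac\tilde w|^2-\E[s|\mathcal G]\to0$ in $L^4$, and $\E[s|\mathcal G]$ is bounded in $L^4$. By (L), (R) and Jensen's inequality,
\[
\E\ell(|\Ac\tilde w|^2,t;y)+\Rc(X_{\tilde w})\le\E\ell(s,t;y)+\Rc(X_w)+o(1).
\]
Together with \eqref{eq:realize}, this proves the lemma. \qed

\end{document}
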